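# Certifying Plans with Missing Lipschitz Bounds: A Rank Dichotomy for Reachability from One-Step Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying a fixed control sequence from one-step transitions usually requires a componentwise Lipschitz bound on the model error, which the data cannot verify. We determine which entries of this bound can be left out. The certifier chooses where to sample, and its tube must contain the trajectory with probability $1-\epsilon$ over a random initial state and optional input dither of bounded density. Where an entry is missing, the target may be any measurable function of the corresponding coordinate. The answer is given by a rank margin $\theta_\star$, defined through linear time-varying systems alone. If $\theta_\star>1$, polynomially many samples in $1/\epsilon$ suffice, with instance-dependent degree and constants. If $\theta_\star\le1$ and $\epsilon$ is small, no adaptive randomized certifier succeeds with any finite sample budget, even when all observations match the nominal model. The converse assumes positive observation-error bounds, a continuous nominal model strictly inside the declared bounds, and a plan whose steps lie, with clearance, in disjoint domains. As one application, a discretized mechanical system with a random initial state needs no bound on how its forces vary with position, provided their velocity dependence is declared below an explicit threshold.

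## 1 Introduction

A plan designed in simulation should be checked before it runs on hardware. Huang et al. (2026) study this task when the only target data are isolated one-step transitions. They prove a trilemma: once the plan enters a data-free neighborhood, a deterministic certifier cannot combine worst-case containment, finite tube width, and unrestricted model error. Their certifier, ForeReach, therefore takes a full matrix of Lipschitz constants as input. Their experiments show that an underestimated matrix can pass the consistency test and produce a false certificate.

This leaves open how much of the matrix must be supplied. Holdout methods give probabilistic tubes without any Lipschitz constant, but they need complete trajectories (Dietrich et al. 2025). One-step guarantees do not chain automatically, because the dynamics may steer most executions into a set that the samples miss (Coppola, Peruffo, and Mazo 2022). Known remedies include Lipschitz invertibility of the dynamics (Coppola, Peruffo, and Mazo 2024) and a disturbance with a density in every state coordinate (Nazeri, Soudjani, and Abate 2026). Both are sufficient conditions.

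We give a necessary and sufficient condition. Replace the model error by a linear time-varying gain that respects the declared entries and is free in the missing ones. Then ask whether the random execution still excites every direction in which a bound is missing. Although the target may be discontinuous, a robust version of this linear test decides the problem. The results are as follows.

- Under Assumption 1 below, a plan is certifiable exactly when its rank margin exceeds one. This covers every mixture of zero, finite, and missing entries, including the critical margin. With no declaration, the trilemma survives probabilistic containment, dither, adaptive sampling, and arbitrarily much data.
- When the margin exceeds one, the undeclared coordinates fall in a set $E$ with probability at most $C|E|^\alpha$, uniformly over all admissible targets. This yields a certifier with polynomial sample size. If only a sparsity pattern is declared, the sample size is $O(\epsilon^{-1}\log(1/\delta))$ at confidence $1-\delta$, and this order is optimal.
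- We compute the margin for both benchmarks of Huang et al. and for two classes with mixed declarations.

The main text states the results and explains the mechanisms. The appendix contains the proofs.

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

We write $|E|$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean or Frobenius norm, $B(x,r)$ for a closed ball, and $\oplus$ for the Minkowski sum. Absolute values and inequalities between matrices are entrywise, and $\infty\cdot0=0$. A box is a product of compact intervals, some of which may be points.

### 2.2 Problem Setup

**Dynamics and execution.** Let $z_t=(x_t,u_t)\in\mathbb R^{n+m}$. The target evolves by
$$x_{t+1}=f_\star(z_t)=f_0(z_t)+r_\star(z_t),\qquad 0\le t<T,$$
where $f_0$ is known and continuous and $f_\star$ is unknown and Borel. The initial state lies in a box $\mathsf X_0$, and the input $u_t$ lies in a box $\mathsf U_t$ around the planned input.

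A coordinate of these boxes is *fixed* if its interval is a point, and *free* otherwise. A free input coordinate is called *dithered*. The free coordinates of $(x_0,u_0,\dots,u_{T-1})$ form a random vector $\omega\in\mathbb R^D$, independent of the data, whose density has a known upper bound.

**Partial declarations.** For $1\le t<T$, fix a state box $\mathsf X_t$ with nonempty interior. The certification domain of step $t$ is $\mathcal Z_t=\mathsf X_t\times\mathsf U_t$. A *declaration* consists of real matrices $A_t$ and matrices $L_t\in[0,\infty]^{n\times(n+m)}$. It defines the class $\mathcal F$ of Borel maps with
$$\big|f_k(z)-f_k(z')-(A_t(z-z'))_k\big|\le\sum_\ell L_{t,k\ell}\,|z_\ell-z'_\ell|\qquad(z,z'\in\mathcal Z_t)\tag{1}$$
for all $t<T$ and $k\le n$. Columns of $L_t$ that belong to fixed coordinates are set to zero.

If $f_0$ is affine with linear part $A_t$, then (1) is a componentwise Lipschitz bound on the residual. For smooth nonlinear $f_0$, a residual bound gives (1) after adding the variation of the nominal Jacobian over $\mathcal Z_t$.

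An infinite entry is *undeclared*. Let $I_{t,k}=\{\ell:L_{t,k\ell}=\infty\}$, and let $\Pi_{t,k}$ project onto these coordinates. A declaration is *structural* if every entry is $0$ or $\infty$.

**Observations.** A certifier selects at most $N$ locations $z^{(i)}$, possibly adaptively and at random. It observes
$$\widetilde r_i=r_\star(z^{(i)})+\eta_i,\qquad|\eta_i|\le\sigma,$$
where $\sigma\in\mathbb R^n_{\ge0}$ is known and the errors are otherwise arbitrary. It then abstains or returns a tube $(\mathcal X_0,\dots,\mathcal X_T)$. The data are *nominal* if every $\widetilde r_i$ is zero.

**Certification task and guarantees.** A certifier is *$(\epsilon,\delta)$-sound* if, for every $f_\star\in\mathcal F$ and all admissible errors,
$$\Pr_{\rm data}\Big[\text{a tube is returned and }\Pr_\omega[\exists t:x_t\notin\mathcal X_t]>\epsilon\Big]\le\delta .$$
The plan is *certifiable* if, for all $\epsilon,\delta\in(0,\frac12)$, some $(\epsilon,\delta)$-sound certifier with finite $N$ returns a bounded tube on nominal data with probability at least $1-\delta$. This weak requirement strengthens the impossibility result. The positive result also controls the tube on non-nominal data.

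Let $\mathcal R_t(f,e)$ be the set reached at time $t$ from $\mathsf X_0$ under $x_{s+1}\in f(x_s,u_s)\oplus[-e,e]$ with $u_s\in\mathsf U_s$.

**Assumption 1 (Nondegenerate task).**

- (a) Every $\sigma_k$ is positive.
- (b) For some $\theta_0\in(0,1)$, $f_0$ satisfies (1) with $\theta_0L_t$ in place of $L_t$.
- (c) $\mathcal R_t(f_0,\sigma)$ lies in the interior of $\mathsf X_t$ for $1\le t<T$.
- (d) The domains $\mathcal Z_t$ are pairwise disjoint.

Condition (a) prevents the certifier from chaining exact one-step observations into complete trajectories. Condition (d) says that the plan does not revisit a state-input region. Soundness of the method in Section 4 does not need Assumption 1.

## 3 Information Limits under Partial Declarations

For real gain matrices $K=(K_0,\dots,K_{T-1})$, consider the linear system $x_{t+1}=(A_t+K_t)z_t$. Its query $z_t$ is an affine function of $\omega$, with linear part $G_t(K)$. Call $K$ *collapsing* if the rows of $\Pi_{t,k}G_t(K)$ are linearly dependent for some $(t,k)$ with $I_{t,k}\ne\varnothing$. The *rank margin* is
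$$\theta_\star=\inf\{\theta>0:\text{some }K\text{ with }|K_t|\le\theta L_t\text{ for all }t\text{ is collapsing}\},\tag{2}$$
with $\inf\varnothing=\infty$. Gains in undeclared entries are unrestricted. A full declaration has $\theta_\star=\infty$, and a structural one has $\theta_\star\in\{0,\infty\}$.

**Theorem 1 (Rank dichotomy).** *Under Assumption 1, the plan is certifiable if and only if $\theta_\star>1$.*

Necessity is Theorem 2, and sufficiency is Theorem 4.

A single bump in the residual cannot prove necessity, since a small bump catches few executions and a large one is found by sampling. We use a residual with two parts. The first stays below the observation error and imitates a collapsing gain on the treads of a fine staircase. It gathers a fixed share of the executions into a family of thin slabs. The second is large, depends only on undeclared coordinates, and is supported near those slabs. The position of the slabs is hidden by the observation error.

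**Theorem 2 (No finite budget at or below the threshold).** *Suppose Assumption 1 holds and $\theta_\star\le1$. Let $\epsilon_0=((1-\theta_0)/3)^{nT}$, or $\epsilon_0=1$ for a structural declaration. If $\epsilon<\epsilon_0$, every $(\epsilon,\delta)$-sound certifier with a finite budget returns a bounded tube on nominal data with probability at most $\delta$.*

The level $\epsilon_0$ depends on neither $N$ nor $\sigma$. When $f_0$ is smooth, the targets in the proof are smooth on each $\mathcal Z_t$. Knowing that the missing constants are finite therefore does not help.

**Corollary 1 (The trilemma with abundant data).** *Suppose Assumption 1 holds, $T\ge2$, and all entries outside the fixed columns are undeclared. Then the conclusion of Theorem 2 holds for every $\epsilon<1$, whatever the dither.*

Indeed, $K_0=-A_0$ on the free columns makes $x_1$ independent of $\omega$, so $\theta_\star=0$.

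Above the threshold, a missing entry still has a cost.

**Proposition 1 (Sample cost of a missing entry).** *Suppose Assumption 1 holds, $\theta_\star>1$, and some entry is undeclared. Let $\epsilon,\delta\le\frac14$. An $(\epsilon,\delta)$-sound certifier that returns a bounded tube on nominal data with probability at least $1-\delta$ has $N=\Omega(\epsilon^{-1}\log(1/\delta))$.*

In particular, containment of every execution is out of reach as soon as one entry is missing.

**Remark 1 (One global bound).** Let $f_0$ be affine, and let a single matrix $L$ bound the residual on the whole space. Suppose that, for each $k$, the domains $\mathcal Z_t$ have pairwise disjoint projections onto the coordinates $\{\ell:L_{k\ell}>0\}$. Then Theorems 1 and 2 also hold for this smaller class, as shown in Appendix A.

## 4 Method

Random samples bound the residual outside a set of small volume. The following theorem shows that executions rarely visit such a set.

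**Theorem 3 (Uniform anti-concentration).** *Suppose $\theta_\star>1$. There are $C<\infty$ and $\alpha\in(0,1]$, depending only on the domains, the declaration, and the density bound, such that*
$$\Pr_\omega\big[z_s\in\mathcal Z_s\text{ for all }s\le t,\ \ \Pi_{t,k}z_t\in E\big]\le C|E|^\alpha\tag{3}$$
*for every $f_\star\in\mathcal F$, every $(t,k)$ with $I_{t,k}\neq\varnothing$, and every Borel set $E$. For structural declarations one can take $\alpha=1$.*

The map $\omega\mapsto z_t$ may be discontinuous and non-injective, so a change of variables does not prove (3). The proof removes the unknown functions in stages. At each stage, duality identifies functions whose effect can be absorbed into the random source. The new source solves a triangular system of Lipschitz equations, each of which depends measurably on the values of the earlier ones. A multiscale decomposition shows that such a system cannot concentrate volume.

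To build the certifier, divide each $\mathcal Z_t$ by a grid into closed cells with sides at most $\gamma$. Let $N_c$ be the total number of cells, and let $\bar L$ be the largest sum of the finite entries in a row of any $L_t$. From the samples drawn in a cell $c$, form
$$\mathcal E(c)=\prod_{k=1}^n\Big[\min_i\widetilde r_{i,k}-\sigma_k-2\gamma\bar L,\ \ \max_i\widetilde r_{i,k}+\sigma_k+2\gamma\bar L\Big].\tag{4}$$

**Algorithm 1 (Tube from a partial declaration).**

1. Draw $\nu$ independent uniform locations in each cell and compute (4).
2. Set $\mathcal X_0=\mathsf X_0$.
3. For $t=0,\dots,T-1$, abstain if $\mathcal X_t\not\subseteq\mathsf X_t$. Otherwise, with $c$ ranging over the cells of step $t$, set
$$\mathcal X_{t+1}=\bigcup_c\Big(f_0\big((\mathcal X_t\times\mathsf U_t)\cap c\big)\oplus\mathcal E(c)\Big).$$
4. Return the tube. Issue a safety certificate if all its slices avoid the unsafe set.

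**Theorem 4 (Containment and width).** *Suppose $f_0\in\mathcal F$ and $\theta_\star>1$. There is $C'$, with the same dependence as $C$, such that Algorithm 1 is $(\epsilon,\delta)$-sound whenever*
$$\nu\ge C'N_c\,\epsilon^{-1/\alpha}\log(2nN_c/\delta).$$
*Every computed slice lies in $\mathcal R_t(f_\star,2\sigma+e_\gamma\mathbf 1)$, where $e_\gamma$ is $2\gamma\bar L$ plus the largest oscillation of a residual coordinate on a cell. Under Assumption 1(c), there is a mesh, independent of $\epsilon$ and $\delta$, for which the algorithm always returns a bounded tube on nominal data.*

For a continuous target, $e_\gamma\to0$ as $\gamma\to0$. Soundness is preserved if the sets in step 3 are replaced by outer approximations such as zonotopes. For structural declarations, the sample size matches Proposition 1 in $\epsilon$ and $\delta$, and the hypothesis is easy to check.

**Proposition 2 (Structural test).** *For a structural declaration, whether $\theta_\star>1$ can be decided with a number of arithmetic operations polynomial in $n$, $m$, and $T$.*

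## 5 Benchmark Systems

The results in this section are analytic. Each impossibility statement is under Assumption 1.

### 5.1 Point-Mass System

The point-mass residual of Huang et al. depends only on velocity. Declare this sparsity pattern and omit all eight nonzero constants. Take the nominal velocity update $v_{t+1}=v_t+\Delta t\,u_t$.

If both inputs are dithered at every step $t\le T-2$, then $\partial v_{t+1}/\partial u_t=\Delta t\,I$ for every gain, so $\theta_\star=\infty$. If one of these input coordinates is fixed, a gain can cancel the corresponding velocity, so $\theta_\star=0$. Thus dither of any positive amplitude replaces all eight constants, and it is needed at every one of these steps.

### 5.2 Dynamic-Bicycle System

The bicycle residual changes only the heading and depends only on speed and steering angle. Leave both entries undeclared. Assume a full-dimensional initial box and the usual integrator updates for speed, acceleration, and steering angle.

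These three states then evolve by an invertible linear map that no admissible gain affects. Hence $\theta_\star=\infty$ at every horizon, without dither. The sparsity pattern is the only side information needed about the residual.

### 5.3 Mixed Declarations

**Mechanical systems.** Consider
$$q_{t+1}=2q_t-q_{t-1}+\Delta t^2F\big(q_t,(q_t-q_{t-1})/\Delta t,u_t\big),$$
with state $(q_t,q_{t-1})$, a full-dimensional initial box, no dither, and $T\ge2$. Let a finite matrix $L^v$ bound the dependence of $F$ on velocity. This declares $\Delta t\,L^v$ in the columns of $q_{t-1}$ and leaves the columns of $q_t$ undeclared. With $\varrho$ the spectral radius,
$$\theta_\star=\frac1{\Delta t\,\varrho(L^v)}.$$

To see this, let $K$ and $K^-$ be the gains on $q_t$ and $q_{t-1}$. The state matrix is invertible whenever $I-K^-$ is, and $\varrho(K^-)\le\theta\Delta t\,\varrho(L^v)$. Conversely, if $\varrho(L^v)>0$, then $K=-2I$ and $K^-=L^v/\varrho(L^v)$ give $q_1=(K^--I)q_{-1}$. This map is singular by the Perron–Frobenius theorem. Arbitrary position dependence, including discontinuous forces, is therefore admissible exactly when $\Delta t\,\varrho(L^v)<1$.

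**An underactuated chain.** Let $x_1^+=x_2+r_1(x)$ and $x_2^+=u+r_2(x)$, with a full-dimensional initial box, a dithered input, and $T\ge2$. Among the four state slopes, declare only that $r_1$ is $\ell$-Lipschitz in $x_2$.

The Jacobian with respect to $(x_2,u)$ is invertible unless $K_{12}=-1$. The choice $K_{12}=-1$, $K_{11}=0$ is collapsing. Hence $\theta_\star=1/\ell$. Here the state map need not be invertible, and the dither has rank one.

## 6 Related Work

**Statistical guarantees.** Dietrich et al. (2025) obtain holdout guarantees from complete trajectories. Coppola, Peruffo, and Mazo (2022) show by example that one-step guarantees do not compose, and their 2024 paper extends the horizon under conditions such as Lipschitz invertibility. The closest positive result is that of Nazeri, Soudjani, and Abate (2026). They transfer cellwise one-step guarantees to trajectories through an additive disturbance of bounded density, and they also treat feedback, which we do not. Theorem 4 uses the same transfer principle, with the tolerance intervals of Wilks (1941). What is new is the exact condition for such a transfer when the randomness is degenerate or present only in the initial state.

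**Declared structure.** Set-membership methods use supplied regularity or Jacobian bounds (Milanese and Novara 2004; Jin, Khajenejad, and Yong 2022; Huang et al. 2026). Class (1) is a bounded-Jacobian class in which some bounds are absent. The margin (2) is modeled on the structured singular value (Doyle 1982). The structural test is a linear-algebraic relative of zero forcing in strong structural controllability (Monshizadeh, Zhang, and Camlibel 2014).

**Lower bounds and geometric tools.** Huang et al. (2026) bound tube width for a fixed dataset and deterministic certifiers. Dietrich et al. (2025) and Liu et al. (2026) give finite sample lower bounds under Lipschitz assumptions. Theorem 2 excludes every finite budget. Lemma 1 adapts the coding argument of Jones (1988) and the corona decomposition of David and Semmes (1993), and it is close in spirit to the quantitative implicit function theorem of Azzam and Schul (2012). We prove the version needed here, in which the distortion is independent of the discarded volume.

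## 7 Conclusion

Under Assumption 1, the side information needed for probabilistic plan certification is characterized by one robust rank condition. Above the threshold, samples replace the missing Lipschitz bounds at polynomial cost. At or below it, model error smaller than the observation error can steer executions into a set that no finite experiment is likely to find.

The sample bounds concern the dependence on $\epsilon$ and $\delta$. Their constants may grow quickly with dimension and horizon, and we have not evaluated them numerically. The best exponent $\alpha$ for mixed declarations remains open, as does a converse for plans that revisit a region.

---

# Appendix

Symbols introduced in an appendix section are local to that section.

## A Proofs of the Information Limits

### Proof of Theorem 2

Fix an $(\epsilon,\delta)$-sound certifier with budget $N$. Put $p=(1-\theta_0)/3$. In the structural case, instead take any $p<1$ with $p^{nT}>\epsilon$. In both cases $\Delta=p^{nT}-\epsilon>0$.

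Fix a small $\beta>0$, and choose $\theta\in(1,2]$ with $(1-\beta)\theta+\beta\theta_0\le1$.

**The collapsing relation.** Since $\theta>\theta_\star$, there are gains with $|K_t|\le\theta L_t$, a pair $(\tau,k_\star)$, and a nonzero vector $\xi$ supported on $I_{\tau,k_\star}$, such that $\xi^\top G_\tau(K)=0$. For any trajectory, write $d_t=x_{t+1}-(A_t+K_t)z_t$. By linearity, there are constants $b$ and $h_{t,k}$ with
$$\xi^\top z_\tau=b+\sum_{t<\tau}\sum_kh_{t,k}\,d_{t,k}.\tag{A1}$$

The set $\mathcal I=\{(t,k):h_{t,k}\ne0\}$ is nonempty. Indeed, if $\tau=0$ or $\xi$ involved only inputs, then $\xi^\top z_\tau$ would be a nonzero combination of coordinates of $\omega$. So $\tau\ge1$, some state entry $\xi_k$ is nonzero, and $h_{\tau-1,k}=\xi_k$.

**The staircase.** Choose a smooth $\chi:\mathbb R\to\mathbb R$ with
$$\chi(s+1)=\chi(s)+1,\qquad\chi(s)=\beta s\ \text{ on }[0,p],\qquad\beta\le\chi'\le\frac1{1-p}.$$
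It exists because the required mean slope on $[p,1]$ lies strictly between these bounds. Note that $|\chi(s)-s|\le1$.

Put $\psi_{t,k}(z)=f_{0,k}(z)-((A_t+K_t)z)_k$. For phases $\zeta\in[0,1)^{\mathcal I}$, $(t,k)\in\mathcal I$, and $z\in\mathcal Z_t$, define
$$f^\zeta_k(z)=((A_t+K_t)z)_k+\frac{\kappa}{h_{t,k}}\left[\zeta_{t,k}+\chi\Big(\frac{h_{t,k}\psi_{t,k}(z)}\kappa-\zeta_{t,k}\Big)\right].\tag{A2}$$
In all other cases set $f_k^\zeta=f_{0,k}$. This is well defined by Assumption 1(d).

In (A2), $|f^\zeta_k-f_{0,k}|\le\kappa/|h_{t,k}|$. Choose $\kappa>0$ so small that $|f^\zeta-f_0|\le\sigma$ everywhere. By Assumption 1(c), every execution of $f^\zeta$ has $z_t\in\mathcal Z_t$ for all $t<T$.

**Class membership.** Take $z,z'\in\mathcal Z_t$ for which the right side of (1) has a finite value $d$. By the mean value theorem, the increment of $f_k^\zeta(z)-(A_tz)_k$ is $1-c$ times that of $(K_tz)_k$ plus $c$ times that of $f_{0,k}(z)-(A_tz)_k$, for some $c\in[\beta,1/(1-p)]$. Its magnitude is at most
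$$(|1-c|\theta+c\theta_0)\,d.$$
The factor is convex in $c$. At $c=\beta$ it is at most one by the choice of $\theta$. At the other endpoint it is at most $(2p+\theta_0)/(1-p)=1$. In the structural case $d=0$, so the factor is irrelevant. Thus $f^\zeta\in\mathcal F$.

**Concentration.** Let $\mathcal T$ be the event that, along the execution, the argument of $\chi$ in (A2) lies in $\mathbb Z+[0,p]$ for every $(t,k)\in\mathcal I$. Draw the phases independently and uniformly. For fixed $\omega$, the query $z_t$ depends only on the phases of earlier steps. Hence
$$\Pr_\zeta[\mathcal T]=p^{|\mathcal I|}\ge p^{nT}.$$
Call $\zeta$ *good* if $\Pr_\omega[\mathcal T]>\epsilon$. By Fubini's theorem, good phases have probability at least $\Delta$.

Define
$$S_\zeta(z)=\frac{\xi^\top z-b}{\kappa}-\sum_{(t,k)\in\mathcal I}\zeta_{t,k}.$$
On $\mathcal T$, equations (A1) and (A2) give $S_\zeta(z_\tau)\in\mathbb Z+[0,nT\beta]$.

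**The hidden displacement.** Let $\varphi$ be smooth and $1$-periodic, equal to one on $[0,nT\beta]$, and supported in $\mathbb Z+[-nT\beta,2nT\beta]$. Obtain $f^{\zeta,a}$ by adding $a\,\varphi(S_\zeta(z))$ to $f^\zeta_{k_\star}$ on $\mathcal Z_\tau$.

The added term depends only on coordinates in $I_{\tau,k_\star}$, so $f^{\zeta,a}\in\mathcal F$ for every $a$. It leaves $z_0,\dots,z_\tau$ unchanged and displaces $x_{\tau+1}$ by $a$ on $\mathcal T$. Given $R$, choose $a$ so large that $x_{\tau+1}\notin B(0,R)$ on $\mathcal T$.

**Indistinguishability.** Run the certifier on nominal data, independently of $\zeta$. For each fixed $z$, the value $S_\zeta(z)$ is uniform modulo one. So the probability that some sample has $\varphi(S_\zeta(z^{(i)}))\ne0$ is at most $3nTN\beta$. There is therefore a fixed good $\zeta$ for which this probability is at most $3nTN\beta/\Delta$.

For the target $f^{\zeta,a}$, choose the errors so that $\widetilde r_i=0$ wherever the added term vanishes. The run then coincides with the nominal run unless a sample meets that term. Any tube with all slices in $B(0,R)$ misses more than an $\epsilon$ share of this target's executions. Soundness gives
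$$\Pr[\text{the nominal run returns a tube inside }B(0,R)]\le\delta+3nTN\beta/\Delta .$$
The left side and $\Delta$ do not depend on $\beta$. Let $\beta\to0$ and then $R\to\infty$. ∎

### Proof of Remark 1

Sufficiency is inherited by subclasses. For necessity, put $d_k(z,z')=\sum_\ell L_{k\ell}|z_\ell-z'_\ell|$. Distinct domains are a positive $d_k$-distance apart, and $r^\zeta=f^\zeta-f_0$ is $O(\kappa)$. For small $\kappa$, therefore, $r^\zeta$ obeys $L$ on the union of the domains. Extend it by McShane's formula,
$$\min\Big\{\sigma_k,\ \inf_{z'\in\bigcup_t\mathcal Z_t}\big(r^\zeta_k(z')+d_k(z,z')\big)\Big\}.$$
This extension is lower semicontinuous, is bounded by $\sigma_k$ in magnitude, and obeys $L$ everywhere.

Now replace $\varphi$ by the indicator of $\mathbb Z+[0,nT\beta]$, and add the displacement on the whole space. On $\mathcal T$ it is activated at some step no later than $\tau$, and its first activation sends the state out of $B(0,R)$. The rest of the proof is unchanged. ∎

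### Proof of Proposition 1

Let $L_{t,k\ell}=\infty$. By Theorem 3 and Assumption 1(c), the law of $z_{t,\ell}$ under $f_0$ has no atoms. Split $\mathbb R$ into $q$ intervals of equal probability, and select each independently with probability $2\epsilon$. Add a large constant to $f_{0,k}$ at the points of $\mathcal Z_t$ whose $\ell$-th coordinate lies in a selected interval. The resulting target is in $\mathcal F$.

Given the nominal run, all samples miss the selection with probability at least $(1-2\epsilon)^N$. The selection has mass above $\epsilon$ with probability tending to one as $q\to\infty$. Average the soundness inequality over the selection, and let $q$ and the added constant grow. This gives
$$(1-\delta)(1-2\epsilon)^N\le\delta,$$
which is the claim. ∎

## B Straightening a Lipschitz Function

A family of dyadic cubes is *Carleson with constant $C$* if, for every dyadic cube $Q_0$, its members contained in $Q_0$ have total volume at most $C|Q_0|$. Write $\ell(Q)$ for side length and $bQ$ for the concentric dilate. We use two standard facts (Dorronsoro 1985; David and Semmes 1993).

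- **(F1)** Let $g:\mathbb R^d\to\mathbb R^2$ be Lipschitz, $b\ge1$, and $\eta>0$. The dyadic cubes $Q$ for which no affine map is within $\eta\,\ell(Q)$ of $g$ throughout $bQ$ form a Carleson family. The constant depends only on $d$, $b$, $\eta$, and the Lipschitz constant.
- **(F2)** For a Carleson family, the points of $Q_0$ lying in at least $q$ members contained in $Q_0$ have measure at most $C'e^{-q/C'}|Q_0|$. Here $C'$ depends only on the Carleson constant. This is the John–Nirenberg inequality.

**Lemma 1.** *Let $d\ge1$, $\Lambda\ge1$, and $0<c<1$. Let $\Omega\subset\mathbb R^d$ be nonempty and compact with diameter at most $\Lambda$, and let $\phi:\mathbb R^d\to\mathbb R$ be $\Lambda$-Lipschitz. Suppose there is no ball $B(x,r)$ with $x\in\Omega$ and $r>0$ throughout which*
$$\operatorname{dist}(\cdot,\Omega)\le cr\quad\text{and}\quad|\phi-\phi(x)|\le cr.\tag{B1}$$
*Then there is $C=C(d,\Lambda,c)$ with the following property. For every integer $q\ge1$, at most $C^q$ compact subsets cover $\Omega$ up to measure $Ce^{-q/C}$. Each of them has a map $h$ into $\mathbb R^{d-1}$ such that $(\phi,h)$ is $C$-bi-Lipschitz on it.*

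*Proof.* Put
$$g=(\phi,\operatorname{dist}(\cdot,\Omega)),\qquad\eta=c/10,\qquad\eta'=\eta/(2\sqrt d+4).$$
Let $\mathcal N$ be a finite $\eta'$-net of the $2\times d$ matrices of norm at most $2\Lambda$. Say that $a\in\mathcal N$ *fits at* $(x,r)$ if $\|g(y)-g(x)-a(y-x)\|\le\eta r$ for all $y\in B(x,r)$.

**Fitting slopes are nondegenerate.** Suppose $a$, with rows $a^1,a^2$, fits at $(x,r)$ with $x\in\Omega$. For $y\in B(x,r)$, nonnegativity of the distance at $2x-y$ gives $a^2(y-x)\le\eta r$. Thus $\operatorname{dist}(\cdot,\Omega)\le2\eta r$ on the ball. The second inequality in (B1) must then fail, so
$$\|a^1\|\ge c-\eta.\tag{B2}$$

**Stopping scales.** Set $\rho_0\equiv1$. Given $\rho_j$, let $\tilde\rho_{j+1}(x)$ be the least $\rho\in[0,\rho_j(x)/2]$ such that a single element of $\mathcal N$ fits at $(x,r)$ for all $r\in(\rho,\rho_j(x)/2]$. The minimum exists because $\mathcal N$ is finite. Let $a_j(x)$ be such an element, and set
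$$\rho_{j+1}(x)=\sup_y\big(\tilde\rho_{j+1}(y)-\eta\|x-y\|\big).$$
By induction, every $\rho_j$ is $\eta$-Lipschitz and $\tilde\rho_{j+1}\le\rho_{j+1}\le\rho_j/2$. In particular,
$$a_j(x)\text{ fits at }(x,r)\quad\text{whenever }\rho_{j+1}(x)<r\le\rho_j(x)/2.\tag{B3}$$

**Few points stop often.** Let $a_Q$ be the mean of $Dg$ on a dyadic cube $Q$. Declare the unit cubes to be *stopping cubes*. Recursively, inside a stopping cube $Q_0$, the maximal cubes $Q$ with $\|a_Q-a_{Q_0}\|>\eta'$ are also stopping cubes.

The means form a martingale, whose increments between successive stops are orthogonal. Hence the stopping cubes strictly inside a stopping cube $Q_0$ have total volume at most $\eta'^{-2}\int_{Q_0}\|Dg\|^2$. The stopping cubes are therefore Carleson.

*Mark* a cube of side at most one if it is a stopping cube, or if it is exceptional in (F1) for the parameters $\eta'$ and $b=8/\eta+5$. The marked cubes are Carleson. We claim that
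$$\rho_{j+1}(x)>0\ \Longrightarrow\ x\text{ lies in a marked cube with side in }[\rho_{j+1}(x)/8,\ \rho_j(x)].\tag{B4}$$

Choose $y$ with $\tilde\rho_{j+1}(y)-\eta\|x-y\|>\rho_{j+1}(x)/2$. Then $\eta\|x-y\|\le\rho_j(y)/2$, and so $\rho_j(y)/2\le\rho_j(x)$. Every $r\in(\tilde\rho_{j+1}(y)/2,\rho_j(y)/2]$ therefore satisfies
$$\rho_{j+1}(x)/4<r\le\rho_j(x),\qquad\|x-y\|\le2r/\eta.$$
Let $Q\ni x$ be the dyadic cube with $r/2<\ell(Q)\le r$. Its side lies in the range of (B4), and $B(y,r)\subseteq bQ$.

If (B4) fails, all these cubes are unmarked and have the same smallest stopping ancestor $Q_0$. On each $bQ$, the map $g$ is within $\eta'\ell(Q)$ of an affine map. Integrating along coordinate segments shows that the slope of this affine map is within $2\sqrt d\,\eta'$ of $a_Q$. Also $\|a_Q-a_{Q_0}\|\le\eta'$. For $a\in\mathcal N$ within $\eta'$ of $a_{Q_0}$, we obtain
$$\|g(y')-g(y)-a(y'-y)\|\le(2\sqrt d+4)\eta'r=\eta r\qquad(y'\in B(y,r)).$$
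Thus one $a$ fits at $(y,r)$ for all these $r$. This contradicts the minimality of $\tilde\rho_{j+1}(y)$ and proves (B4).

Since $\rho_{j+1}\le\rho_j/2$, a given side length lies in at most five of the ranges in (B4). A point with $\rho_q(x)>0$ thus lies in at least $q/5$ marked cubes. The set $\Omega$ meets boundedly many unit cubes, so (F2) gives
$$|\Omega\cap\{\rho_q>0\}|\le Ce^{-q/C}.$$

**Coding the remaining points.** If $2^{-l-1}<\rho_j(x)\le2^{-l}$, the *$j$-cell* of $x$ is the cube containing $x$ in the grid of side $2^{-l}/(8\sqrt d)$. Let $c_j(x)$ be its center. Its *color* consists of the parity of $l$ and its grid index modulo a fixed integer exceeding $1+4\sqrt d/\eta$. If $\rho_j(x)=0$, the cell is $\{x\}$, its center is $x$, and it receives one extra color.

We have $\|c_j(x)-x\|\le\rho_j(x)/4$, and points sharing a $j$-cell satisfy $\|x-y\|\le\rho_j(x)/4$. Points with distinct $j$-cells of the same color satisfy
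$$\max\{\rho_j(x),\rho_j(y)\}\le2\eta\|x-y\|.\tag{B5}$$
Otherwise the two scales would differ by a factor less than two. Parity would then force equal $l$, and the congruence would force equal grid indices.

Partition $\Omega\cap\{\rho_q=0\}$ according to the $0$-cell, the colors of the cells $1,\dots,q$, and the slopes $a_0,\dots,a_{q-1}$. There are at most $C^q$ classes. On one class, choose $(d-1)\times d$ matrices $\pi_j$ with orthonormal rows orthogonal to $a_j^1$, and define
$$h(x)=\sum_{j=0}^{q-1}\pi_j\big(c_{j+1}(x)-c_j(x)\big).$$

**Distortion.** Take $x\ne y$ in the class and put $r=\|x-y\|$. They share their $0$-cell and have different $q$-cells. Let $j+1$ be the first index at which their cells differ. Then $r\le\rho_j(x)/4$, and (B5) gives $\rho_{j+1}(x),\rho_{j+1}(y)\le2\eta r$. By (B3), $a_j$ fits at $(x,r)$.

In $h(x)-h(y)$, the terms before index $j$ cancel. The terms of $h(x)$ after index $j$ have total norm at most $\sum_{i>j}\rho_i(x)/2\le\rho_{j+1}(x)$, and likewise for $y$. Hence
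$$\|h(x)-h(y)-\pi_j(x-y)\|\le\tfrac54\big(\rho_{j+1}(x)+\rho_{j+1}(y)\big)\le5\eta r.$$
The increment of $(\phi,h)$ is thus within $6\eta r$ of $(a_j^1(x-y),\pi_j(x-y))$. By (B2), its norm lies between $(c-7\eta)r=0.3\,cr$ and $(\Lambda+2)r$. These bounds extend to the closure of the class, which is a compact subset of $\Omega$. ∎

## C Triangular Systems of Lipschitz Equations

We use Kirszbraun's extension theorem and the following consequence of Lebesgue's covering theorem (Hurewicz and Wallman 1941).

- **(F3)** A continuous map from a $d$-dimensional cube to a manifold of dimension less than $d$ takes the same value at two points on opposite faces.

**Lemma 2.** *Let $1\le p\le D$ and $\Lambda\ge1$. For each $s\in\mathbb R^p$, let $\Phi^s:\mathbb R^D\to\mathbb R^p$ be a uniform limit of smooth maps whose Jacobians have all $p$ singular values in $[1/\Lambda,\Lambda]$ everywhere. Suppose the component $\Phi^s_i$ depends on $s$ only through $s_1,\dots,s_{i-1}$.*

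*Let $E\subseteq\mathbb R^p$ be Borel and $W\subseteq B(0,\Lambda)$ compact. If every $\omega\in W$ satisfies $\Phi^s(\omega)=s$ for some $s\in E$, then $|W|\le C|E|^\alpha$. The constants $C$ and $\alpha\in(0,1]$ depend only on $D$, $p$, and $\Lambda$.*

No regularity in $s$ is assumed.

*Proof.* For a prefix $\mathbf s=(s_1,\dots,s_i)$, let $E_{\mathbf s}\subseteq\mathbb R^{p-i}$ be the section of $E$. Let $W_{\mathbf s}$ be the set of $\omega\in W$ that satisfy the first $i$ equations. Give $\mathbb R^0$ measure one. We prove the following by downward induction on $i$.

> For every $\Gamma\ge1$ there are $C$ and $\alpha\in(0,1]$, depending only on $D,p,\Lambda,\Gamma$, such that $|\Omega|\le C|E_{\mathbf s}|^\alpha$ whenever a compact $\Omega\subset\mathbb R^{D-i}$ has a $\Gamma$-bi-Lipschitz embedding $\iota$ into $W_{\mathbf s}$.

The case $i=0$, with $\Omega=W$, is the lemma.

**Base case.** Let $i=p$. By triangularity, each $\omega$ solves $\Phi^s(\omega)=s$ for exactly one $s$. So $W_{\mathbf s}$ is empty unless $\mathbf s\in E$, in which case $|E_{\mathbf s}|=1$. The claim follows because $\Omega$ has diameter at most $2\Gamma\Lambda$.

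**Nondegeneracy.** Let $i<p$ and $d=D-i$. Extend $\iota$ to a $\Gamma$-Lipschitz map on $\mathbb R^d$, and put $\phi=\Phi^{\mathbf s}_{i+1}\circ\iota$. We show that (B1) is impossible for a small $c=c(D,\Lambda,\Gamma)$.

Suppose (B1) holds on $B=B(x,r)$, and put $\mathbf s'=(\mathbf s,\phi(x))$. On $\iota(B)$, the vector of the first $i+1$ components of $\Phi^{\mathbf s}$ is within $(\Lambda\Gamma+1)cr$ of $\mathbf s'$. Let $\Psi$ consist of the first $i+1$ components of a smooth approximant within distance $cr$. The singular values of $D\Psi$ also lie in $[1/\Lambda,\Lambda]$. Hence $\Psi^{-1}(\mathbf s')$ is a manifold of dimension $d-1$.

For $\omega\in\mathbb R^D$, solve
$$\dot v=-D\Psi(v)^+\big(\Psi(\omega)-\mathbf s'\big),\qquad v(0)=\omega,$$
where $+$ denotes the pseudoinverse. The vector field is smooth and bounded, so $\mathcal P(\omega)=v(1)$ is defined and continuous. It takes values in $\Psi^{-1}(\mathbf s')$ and moves points of $\iota(B)$ by at most $\Lambda(\Lambda\Gamma+2)cr$.

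On the other hand, comparison with nearest points of $\Omega$ gives
$$\|\iota(y)-\iota(y')\|\ge(\|y-y'\|-2cr)/\Gamma-2\Gamma cr\qquad(y,y'\in B).$$
So $\mathcal P\iota(y)=\mathcal P\iota(y')$ implies $\|y-y'\|\le C_0cr$, with $C_0=C_0(\Lambda,\Gamma)$. The ball $B$ contains a cube of side $2r/\sqrt d$. This contradicts (F3) once $C_0c<2/\sqrt d$.

**Slicing.** Apply Lemma 1 with parameter $q$, and call its constant $C_1$. Let $S$ be one of the pieces, with map $h$. For $s\in\mathbb R$, the set $\Omega_s=h(S\cap\phi^{-1}(s))$ is compact. The map $\iota\circ h^{-1}$ embeds it into $W_{(\mathbf s,s)}$ with bi-Lipschitz constant $C_1\Gamma$, which is independent of $q$.

The values of $\phi$ on $\Omega$ lie in an interval $J$ of bounded length. Fubini's theorem, the induction hypothesis, and Jensen's inequality give
$$|S|\le C_1^d\int_J|\Omega_s|\,ds\le C\int_J|E_{(\mathbf s,s)}|^{\alpha'}ds\le C'|E_{\mathbf s}|^{\alpha'}.$$
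Summing over the pieces yields a constant $C_2>1$ with
$$|\Omega|\le C_1e^{-q/C_1}+C_2^{\,q}\,|E_{\mathbf s}|^{\alpha'}\qquad\text{for all }q\ge1.$$
If $0<|E_{\mathbf s}|<1$, take $q=\lceil\alpha'\log(1/|E_{\mathbf s}|)/(2\log C_2)\rceil$. Both terms are then bounded by a constant times a positive power of $|E_{\mathbf s}|$. If $|E_{\mathbf s}|=0$, let $q\to\infty$. If $|E_{\mathbf s}|\ge1$, use the bound on the diameter of $\Omega$. ∎

## D From the Rank Margin to Anti-Concentration

### Networks and witnesses

A *network* has a source $\omega\in\mathbb R^D$, blocks $1,\dots,J$, and finitely many scalar signals $y_a$. Each signal has an owner $j(a)\in\{1,\dots,J+1\}$. The signals owned by $J+1$ form a nonempty *output* vector $y_\star$. The equations are
$$y=M\omega+Hw,\qquad w_j=g_j\big((y_a)_{j(a)=j}\big),\qquad H_{aj}=0\ \text{ for }j\ge j(a).\tag{D1}$$
They have a unique solution, computed block by block.

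Each non-output signal has a constant $L_a\in(0,\infty]$ and is *declared* if $L_a<\infty$. The functions $g_j$ are Borel, and they are $L_a$-Lipschitz in each declared argument.

Fix $\theta>1$. For a vector $\lambda$ indexed by the signals, write $h(\lambda)=H^\top\lambda$. Call $\lambda$ a *witness* if $\lambda^\top M=0$ and every non-output signal satisfies
$$\lambda_a=K_a\,h_{j(a)}(\lambda)\quad\text{for some real }K_a\text{ with }|K_a|\le\theta L_a.$$

To interpret this, take linear blocks $w_j=\sum_{j(a)=j}K_ay_a$, written $w=Ky$. The matrix $HK$ is nilpotent. For any $\xi$,
$$\xi^\top y=\lambda^\top M\omega,\qquad\text{where }\lambda\text{ is the unique solution of }\lambda=\xi+K^\top h(\lambda).\tag{D2}$$
Thus a nonzero witness exists exactly when some gains with $|K_a|\le\theta L_a$ make the rows of $\omega\mapsto y_\star$ dependent.

**Lemma 3.** *Suppose zero is the only witness. For every $R$ there are $C$ and $\alpha\in(0,1]$ such that, for all admissible block functions with $|g_j|\le R$ and all Borel $E$,*
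$$|\{\omega\in B(0,R):y_\star(\omega)\in E\}|\le C|E|^\alpha.$$
*If no signal is declared, one can take $\alpha=1$.*

*Proof.* We use induction on $J$. If $J=0$, then $M$ has full row rank and the claim holds with $\alpha=1$. Let $J\ge1$.

**Step 1: choosing the blocks to keep.** Call $\lambda$ *relaxed* if $\lambda^\top M=0$ and every declared signal satisfies
$$|\lambda_a|<\theta L_a|h_{j(a)}(\lambda)|\qquad\text{or}\qquad\lambda_a=h_{j(a)}(\lambda)=0.$$
Zero is relaxed. Choose a relaxed $\lambda^0$ for which $S=\{j:h_j(\lambda^0)\ne0\}$ has maximal size. If $S$ contained every block, $\lambda^0$ would be a nonzero witness. Hence $S$ has fewer than $J$ elements.

Let $V$ consist of the output signals, the undeclared signals, and all signals owned by blocks in $S$. We claim that
$$\begin{gathered}\lambda^\top M=0\ \text{ and }\ |\lambda_a|\le L_a|h_{j(a)}(\lambda)|\text{ for all }a\notin V\\ \Longrightarrow\quad h_j(\lambda)=0\text{ for all }j\notin S\ \text{ and }\ \lambda_a=0\text{ for all }a\notin V.\end{gathered}\tag{D3}$$

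Indeed, $\lambda^0+\varepsilon\lambda$ is relaxed for small $\varepsilon>0$. On blocks in $S$, the strict inequalities persist. On other blocks, $h_j(\lambda^0)$ and the declared entries of $\lambda^0$ vanish, so the condition follows from the hypothesis on $\lambda$ and from $\theta>1$. Maximality of $S$ now forces $h_j(\lambda)=0$ outside $S$. The hypothesis then gives $\lambda_a=0$ outside $V$.

**Step 2: absorbing the other blocks into the source.** Apply (D3) to vectors supported on $V$. It shows that, for $j\notin S$, the column $H_{V,j}$ lies in the range of the row submatrix $M_V$. Therefore
$$y_V=v+H_{V,S}\,w_S,\qquad v:=M_V\omega+H_{V,S^c}\,w_{S^c}\in\operatorname{range}M_V.\tag{D4}$$

Order $V$ by owner. Call a signal a *pivot* if its row of $M_V$ is independent of the preceding rows. Let the pivots be $a_1,\dots,a_p$. The absence of witnesses with $K=0$ gives $p\ge1$.

The numbers $s_i=v_{a_i}$ are linear coordinates on $\operatorname{range}M_V$. Each entry $v_a$ is a linear function of the coordinates belonging to pivots no later than $a$.

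Equation (D4) defines a reduced network with source $s$, blocks $S$, and the same output. A witness for it, extended by zero, is a witness for the original network. So the induction hypothesis applies. For $\omega\in B(0,R)$, the vector $s(\omega)$ is bounded by a constant independent of the block functions. Thus there is a Borel set $E'\subseteq\mathbb R^p$ with
$$|E'|\le C|E|^{\alpha'},\qquad\omega\in B(0,R),\ y_\star(\omega)\in E\ \Longrightarrow\ s(\omega)\in E'.\tag{D5}$$

**Step 3: freezing the measurable arguments.** Any $s\in\mathbb R^p$ determines values $\bar y_V(s)$ and $\bar w_S(s)$, through the first equation of (D4) and the functions $g_j$ with $j\in S$. Define a *frozen network* by making two changes in (D1):

- For $j\in S$, replace $g_j$ by the constant $\bar w_j(s)$.
- For $j\notin S$, fix the undeclared arguments of $g_j$ at the values $\bar y_a(s)$.

With $w$ computed in the frozen network, set
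$$\Phi_i^s(\omega)=M_{a_i}\omega+H_{a_i,S^c}\,w_{S^c}.$$
This expression involves only blocks $j<j(a_i)$. Their frozen values depend only on pivots whose owners precede $j(a_i)$. So $\Phi^s_i$ depends on $s$ only through $s_1,\dots,s_{i-1}$.

At $s=s(\omega)$, the original solution also solves the frozen network. Hence
$$\Phi^{s(\omega)}(\omega)=s(\omega).\tag{D6}$$

**Step 4: the frozen maps have full rank.** Mollify each frozen block in its remaining arguments. This preserves the bounds $L_a$ and gives smooth maps converging uniformly to $\Phi^s$. At any point, the Jacobian of such a map consists of the pivot rows of $(I-HK)^{-1}M$, for gains with $K_a=0$ on $V$ and $|K_a|\le L_a$ outside $V$.

Suppose a vector $\xi$ supported on the pivots annihilates these rows. The vector $\lambda$ in (D2) then satisfies the hypothesis of (D3), so it vanishes outside $V$. On $V$ it equals $\xi$. Thus $\xi^\top M=0$, and $\xi=0$ because the pivot rows of $M$ are independent.

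These gains range over a compact set. The singular values are therefore bounded above and away from zero, uniformly in $s$ and in the block functions.

By (D5) and (D6), Lemma 2 applies, with the set $E'$, to every compact subset of $\{\omega\in B(0,R):y_\star\in E\}$. Inner regularity gives the bound $C|E'|^{\alpha''}$, which completes the induction.

**The case with no declared signal.** All frozen blocks are now constant, so (D6) reads
$$M_{a_i}\omega=s_i-b_i(s_1,\dots,s_{i-1})$$
for Borel functions $b_i$. By Fubini's theorem, the right side defines a volume-preserving Borel bijection of $\mathbb R^p$. The pivot rows are independent, so the set in question has measure at most $C|E'|$. Induction gives $\alpha=1$. ∎

### Proof of Theorem 3

Fix $(t,k)$ and $\theta\in(1,\theta_\star)$. Introduce a block $(s,i)$ for each $s<t$ and $i\le n$, ordered by time, with function
$$g_{s,i}(z)=f_{\star,i}(z)-(A_sz)_i\qquad(z\in\mathcal Z_s).$$
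Its signals are copies of the coordinates $z_{s,\ell}$ with $L_{s,i\ell}>0$. By (1), it depends on no others. The output is $\Pi_{t,k}z_t$. Unrolling $x_{s+1}=A_sz_s+w_s$ gives (D1), after additive constants are absorbed into the block functions and into $E$.

Extend each block to the whole space by clipping its arguments coordinatewise to $\mathcal Z_s$. Then clip its values to $[-R,R]$. Here $R$ bounds $\|\omega\|$ and all $\|x-A_sz\|$ with $x\in\mathsf X_{s+1}$, $z\in\mathcal Z_s$, and $s<t$. Both operations preserve the Lipschitz bounds. Neither changes $z_0,\dots,z_t$ on the event in (3).

Since $\theta<\theta_\star$, equation (D2) shows that zero is the only witness. Lemma 3 and the density bound give (3). Take the worst constants over the finitely many pairs $(t,k)$. ∎

### Proof of Proposition 2

For each $(t,k)$ with $I_{t,k}\ne\varnothing$, form the network above. No signal is declared. If a column $H_{\cdot j}$ lies in the range of $M$, every witness has $h_j=0$ and vanishes on the signals of block $j$. Deleting this block and its signals therefore leaves the witnesses unchanged. Repeat until no deletion is possible.

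If blocks remain, a generic $\lambda\in\ker M^\top$ has every $h_j\ne0$ and is a nonzero witness. If none remain, a nonzero witness exists exactly when the output rows of $M$ are dependent. The test uses polynomially many rank computations on matrices of polynomial size. ∎

## E Proof of Containment and Width

We prove Theorem 4. Together with Theorem 2, this proves Theorem 1.

**Sample ranges.** Fix $f_\star\in\mathcal F$ and $\beta\in(0,\frac12)$. For a cell $c$ and a coordinate $k$, choose $q^+$ such that, under the uniform law on $c$,
$$\Pr[r_{\star,k}>q^+]\le\beta\le\Pr[r_{\star,k}\ge q^+].$$
Choose $q^-$ symmetrically. Except with probability $2nN_ce^{-\beta\nu}$, every cell has, for every $k$, a sample with true residual at least $q^+$ and one with true residual at most $q^-$. On this event, whatever the observation errors, the $k$-th interval in (4) contains
$$[q^--2\gamma\bar L,\ q^++2\gamma\bar L].$$

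**Exceptional sets.** Let $c$ be a cell of step $t$. Let $E_{c,k}$ consist of the points $b\in\Pi_{t,k}c$ such that $r_{\star,k}\notin[q^-,q^+]$ almost everywhere on the slice $\{z\in c:\Pi_{t,k}z=b\}$. By Fubini's theorem, this set is Borel and
$$|E_{c,k}|\le2\beta\,|\Pi_{t,k}c|.$$
It is empty if $I_{t,k}=\varnothing$, since $2\beta<1$.

Both $f_\star$ and $f_0$ satisfy (1), so $r_{\star,k}$ varies by at most $2\gamma\bar L$ on a slice. Hence $r_{\star,k}(z)$ lies in the $k$-th interval of (4) whenever $z\in c$ and $\Pi_{t,k}z\notin E_{c,k}$.

**Containment.** Suppose a tube is returned and an execution first leaves it at time $t+1$. The domain checks give $z_s\in\mathcal Z_s$ for all $s\le t$. The previous step gives $\Pi_{t,k}z_t\in\bigcup_cE_{c,k}$ for some $k$ with $I_{t,k}\ne\varnothing$.

Let $V=\max_{t,k}|\Pi_{t,k}\mathcal Z_t|$. By Theorem 3, the probability of leaving the tube is at most $nTC(2\beta N_cV)^\alpha$. For large $C'$, the choice $\beta=\epsilon^{1/\alpha}/(C'N_c)$ makes this at most $\epsilon$. The stated bound on $\nu$ gives $2nN_ce^{-\beta\nu}\le\delta$.

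**Width.** For $z\in c$, every point of $f_0(z)\oplus\mathcal E(c)$ is within $2\sigma+e_\gamma\mathbf 1$ of $f_\star(z)$ componentwise. Induction on $t$ gives the stated inclusion.

On nominal data, the same induction gives $\mathcal X_t\subseteq\mathcal R_t(f_0,\sigma+2\gamma\bar L\mathbf 1)$. Since $f_0$ is continuous, these compact sets decrease to $\mathcal R_t(f_0,\sigma)$ as $\gamma\to0$. Under Assumption 1(c), all domain checks therefore pass for small $\gamma$, and the returned tube is bounded. ∎
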